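# Zero-Error Detection from Quantized Outputs of a Noiseless Linear Vector Channel: PAM Is Within 0.12 dB of Optimal at High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of $K$ binary inputs from $N$ uniformly quantized outputs of a noiseless linear vector channel at large load $\beta=K/N$. The channel matrix has at most unit average column energy, and the step size is written as $d^2=c\,\beta4^{-\beta}$. Gaussian matrices give vanishing error probability up to $c=2\pi e\approx17.08$, whereas pulse amplitude modulation (PAM) gives zero error up to $c=12$. We prove that the best zero-error value of $c$ over all real matrices lies between $12-o(1)$ and $12.33+o(1)$ as $\beta\to\infty$, uniformly in $N$. Thus at most 0.12 dB of the 1.53 dB gain of random matrices is available without errors. The main tool is an inequality for random signed sums that holds in every dimension. It shows that an integer matrix $A$ whose $K$ columns have distinct subset sums satisfies $\det(I+3.0825AA^T)\ge4^K$. Vaaler's theorem gives the constant 4, and no constant below 3 is possible. When every column has at most unit energy, we also determine the optimal exponent of the worst-case number of inputs sharing an output, in the limit $N\to\infty$ followed by $\beta\to\infty$.

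## 1. INTRODUCTION

A digital receiver observes a code-division or multiple-antenna channel only through an analog-to-digital converter. Nakamura [1] analyzed the optimal detector for binary inputs, an i.i.d. channel matrix and a uniform quantizer. His replica calculation shows that, without noise, detection is perfect when the step size is below a threshold depending on the load. Replica formulas for such generalized linear models have since been proved [2].

Perfect detection in [1] means that the error probability tends to zero. At high load the threshold for Gaussian matrices is $d^2\sim2\pi e\,\beta4^{-\beta}$, and no matrix of the same power does better (Section 4.1). This exceeds the value $12\beta4^{-\beta}$ for PAM by the classical shaping gain $\pi e/6$, or 1.53 dB [3]. However, PAM recovers every input. We ask whether a designed matrix can recover every input and keep the gain.

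For matrices $(d/2)A$ with $A$ integral, this is a question about vectors with distinct subset sums. For one output, the variance method of Erdős and Moser [4] shows that PAM is optimal. Its vector form [5] compares the constellation with a ball, and so excludes none of the 1.53 dB as $N\to\infty$. The strongest earlier bound we know of for unrestricted columns in large dimension comes from Vaaler's cube slicing theorem and the resulting form of Siegel's lemma [6, 7]; see also [8]. It gives the constant 16 in place of $2\pi e$, which leaves a possible gain of 1.25 dB. For bounded columns and a fixed number of outputs, Gaussian approximation gives stronger bounds [9, 10], but these do not cover the large system limit.

In this paper, we show that under a total power constraint the zero-error gain at high load is at most 0.12 dB, for all real matrices and any number of outputs. This determines the largest zero-error step size asymptotically to within 1.4%. Under a power constraint on each input, we show that Gaussian matrices minimize the worst-case ambiguity exponent in the high-load, large system limit. That exponent vanishes exactly up to the constant $2\pi$.

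## 2. CHANNEL MODEL AND DETECTION CRITERIA

Let $H$ be a real $N\times K$ matrix and $\beta=K/N$. An input $x\in\{\pm1\}^K$ produces $y=Hx$. The receiver observes the vector $n\in\mathbb Z^N$ defined by
$$(n_\mu-\tfrac12)d\le y_\mu<(n_\mu+\tfrac12)d .$$
The set of $y$ giving the same $n$ is a *cell*. The *ambiguity* $L=L(H,d)$ is the largest number of inputs mapped into one cell. Zero-error detection is possible exactly when $L=1$.

In [1] the entries of $H$ have variance $1/N$. There are two corresponding constraints on a designed matrix:

* the *total power constraint* $\operatorname{tr}HH^T\le K$;
* the *per-input power constraint*, that each column has norm at most 1.

We measure the step size by
$$c=d^2\,4^\beta/\beta .$$
The large system limit is $N\to\infty$ with $\beta$ fixed. Logarithms are natural, $\log^+=\max(\log,0)$, and $h$ is the binary entropy function. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/N)$ entries.

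## 3. PERFORMANCE ANALYSIS USING GAUSSIAN COMPARISON

A lower bound on $L$ requires a small region that contains many of the points $Hx$. To find one, we smooth some inputs into uniform variables and freeze the others, at a cost of a factor $1/2$ each. The smoothed inputs are absorbed one at a time into a Gaussian vector. An input that is expensive to absorb turns out to be profitable to freeze.

### 3.1 ABSORBING ONE INPUT

Write $Y\succeq Y'$ if $\mathsf E\varphi(Y)\ge\mathsf E\varphi(Y')$ for every bounded, even, log-concave function $\varphi$. This is the peakedness order studied by Kanter [11] and used by Vaaler [6]. Vaaler replaces each uniform variable by a fixed Gaussian one, and Tang and Tkocz [12] obtain stability estimates by replacing only some of them. Here the replacement depends on the Gaussian vector already accumulated, much as in assumed-density filtering.

By Prékopa's theorem [13], marginals of log-concave functions are log-concave. This has two standard consequences.

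**(P1)** The order is preserved when an independent symmetric log-concave vector is added to both sides.

**(P2)** Let $T,T'$ have even densities $p,q$, with $p\ge q$ on $[0,t_0]$ and $p\le q$ on $(t_0,\infty)$. Let $W$ be an independent symmetric log-concave vector, possibly supported on a subspace. Then $W+Tv\succeq W+T'v$ for every vector $v$.

For (P2), the function $f(t)=\mathsf E\varphi(W+tv)$ is even and log-concave, hence nonincreasing in $|t|$. Therefore $\int f\,(p-q)=\int(f-f(t_0))(p-q)\ge0$.

For a positive semidefinite matrix $\Gamma$, let $G_\Gamma$ be centered Gaussian with covariance $\Gamma/2\pi$. If $\Gamma$ is invertible, its density at 0 is $(\det\Gamma)^{-1/2}$. For $w>0$ put
$$\psi(w)=\int_0^1e^{-wu^2}du,\qquad g(w)=\psi(w)^{-2},\qquad \theta(w)=4\pi\,\frac{g(w)-1}{w}.$$

**Lemma 1.** *Let $\Gamma$ be positive definite, $v\neq0$, $w=4\pi v^T\Gamma^{-1}v$ and $\Gamma'=\Gamma+\theta(w)vv^T$. If $U$ is uniform on $[-2,2]$ and independent of $G_\Gamma$, then*
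$$G_\Gamma+Uv\succeq G_{\Gamma'},\qquad \det\Gamma'=g(w)\det\Gamma .$$

*Proof.* Put $a=v^T\Gamma^{-1}v$ and $g=g(w)>1$. The determinant identity is $1+a\theta(w)=g$.

By the Cauchy–Schwarz inequality, $\Gamma-vv^T/a$ is positive semidefinite. With $W=G_{\Gamma-vv^T/a}$, we have in distribution $G_\Gamma=W+Tv$ and $G_{\Gamma'}=W+T'v$. Here $T$ and $T'$ are independent of $W$, with densities $\sqrt a\,e^{-\pi at^2}$ and $q(t)=\sqrt{a/g}\,e^{-\pi at^2/g}$. The density of $T+U$ is
$$p(t)=\frac{\sqrt a}{4}\int_{t-2}^{t+2}e^{-\pi au^2}du,$$
so $p(0)=\sqrt a\,\psi(w)=q(0)$. For $t>0$ both derivatives are negative, and
$$\frac{p'(t)}{q'(t)}=\text{const}\cdot e^{-\pi a(1-1/g)t^2}\,\frac{\sinh wt}{wt}.$$
Since $\sinh z/z=\prod_{j\ge1}(1+z^2/\pi^2j^2)$, the logarithm of this ratio is concave in $t^2$. The ratio tends to 0 at infinity, so the set where it exceeds 1 is a bounded interval.

Thus $p-q$ decreases on that interval and is nondecreasing before and after it. It vanishes at $0$ and at $\infty$, so it is first nonnegative and then nonpositive. Now apply (P2). ∎

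### 3.2 THE COST OF ABSORPTION

Throughout, $\gamma=12.33$.

**Lemma 2.** *There is a constant $\kappa\in(0,3)$ such that, for all $w>0$,*
$$\theta(w)\le\gamma+\kappa\log\frac{g(w)}4 .$$

*Proof.* Let $S(w)=e^w\psi(w)=\int_0^1e^{w(1-u^2)}du$. Integration by parts gives $2wS'=1+(2w-1)S$, and hence $(\log g)'=(1-1/S)/w$. From $\psi(w)=\frac12\sqrt{\pi/w}\,\operatorname{erf}\sqrt w$ we obtain the rounded values
$$S(2)=4.4197,\quad g(2)=2.7950,\quad S(3)=10.13001,\quad g(3)=3.931398 .$$
Define
$$b=\frac{S(3)-g(3)}{3(S(3)-1)}=0.226309\ldots,\qquad F=\frac{g-1}{w}-b\log g .$$
Differentiation gives
$$J:=w^2S^3F'=S^2\bigl[S-g-bw(S-1)\bigr]=S^3-e^{2w}-bw(S^3-S^2).$$
We have $J(3)=0$ by the choice of $b$, and $J(2)>0$ by the values above.

We next count the sign changes in the Taylor series of $J$. Let $\sigma_j,B_j,A_j$ be the $j$th derivatives at 0 of $S,S^2,S^3$. They equal 1 for $j=0$, and the differential equation gives
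$$(2j+1)\sigma_j=2j\sigma_{j-1},\quad (j+1)B_j=\sigma_j+2jB_{j-1},\quad (2j+3)A_j=3B_j+6jA_{j-1}.$$
The coefficients of $J$ of orders 0 and 1 vanish. For $j\ge2$, the coefficient of order $j$ has the sign of $r_j-b$, where
$$r_j=\frac{A_j-2^j}{j(A_{j-1}-B_{j-1})}.$$
The recurrences give the following rounded values.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r_j$ | .200 | .223 | .238 | .245 | .247 | .244 | .239 | .231 | .222 | .213 | .203 | .194 |

Since $\sigma_j$ decreases, the Taylor coefficients of $S'$ are at most those of $S$. Hence $A_j\le3A_{j-1}$ and $B_j\le2B_{j-1}$. The recurrence also gives $A_j\ge2A_{j-1}$ for $j\ge3$. As $B_9<81$ and $A_9>2150$, it follows that $B_j\le A_j/20$ for all $j\ge9$. Consequently $r_j\le3/(0.95j)<b$ for $j\ge14$.

The coefficients are therefore negative for $j=2,3$, positive for $4\le j\le9$, and negative for $j\ge10$. By Descartes' rule of signs for power series, $J$ has at most two positive zeros, counted with multiplicity. Since $J<0$ near 0, one zero lies in $(0,2)$ and the other is 3.

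So $F$ decreases, then increases until $w=3$, and then decreases. It follows that
$$\sup F=\max\{F(0+),F(3)\}=\max\{2/3,\ 0.66731\ldots\}<0.6674 .$$
Finally, $4\pi(0.6674+b\log4)<12.33$, so $\kappa=4\pi b=2.84\ldots$ works. ∎

### 3.3 SIGNED SUMS OF ARBITRARY VECTORS

**Theorem 1.** *Let $V$ be any real $N\times K$ matrix, let $\varepsilon$ be uniform on $\{\pm1\}^K$, and let $\mathcal C=[-\frac12,\frac12]^N$. Then*
$$P_{\max}:=\sup_{y\in\mathbb R^N}\Pr(V\varepsilon\in y+\mathcal C)\ \ge\ \det(I+\gamma VV^T)^{-1/2}.$$

*Proof.* Discard zero columns and put $M=I+\gamma VV^T$. Order the columns $v_k$ so that the numbers $\ell_k=v_k^TM^{-1}v_k$ are nondecreasing. Since $M-\gamma v_kv_k^T$ is positive definite,
$$0=:\ell_0\le\ell_1\le\dots\le\ell_K\le1/\gamma .$$
Starting from $\Gamma_0=I$, define
$$w_k=4\pi v_k^T\Gamma_{k-1}^{-1}v_k,\qquad\Gamma_k=\Gamma_{k-1}+\theta(w_k)v_kv_k^T .$$

*Smoothing the first $j$ inputs.* Let $U_k=\varepsilon_k+U'_k$, where the $U_k'$ are independent and uniform on $[-1,1]$. Then $U_k$ is uniform on $[-2,2]$. Put $Y_j=\sum_{k\le j}U_kv_k$, and let $R$ be independent and uniform on $\mathcal C$.

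Applying (P2) to each coordinate gives Vaaler's comparison $R\succeq G_I$. By (P1), Lemma 1 and induction, $R+Y_j\succeq G_{\Gamma_j}$. Take the test function $\delta^{-N}1_{\delta\mathcal C}$. Its expectation at $R+Y_j$ is at most $\Pr(Y_j\in(1+\delta)\mathcal C)$. Letting $\delta\to0$, we obtain
$$\Pr(Y_j\in\mathcal C)\ge(\det\Gamma_j)^{-1/2}.$$

*Freezing the other inputs.* This bound holds conditionally on some value of $(U_k')_{k\le j}$. Requiring in addition that $\varepsilon_k=1$ for all $k>j$ gives
$$P_{\max}\ge2^{-(K-j)}(\det\Gamma_j)^{-1/2}\qquad(0\le j\le K).$$
Set
$$e_k=\log\frac{g(w_k)}4,\qquad E_j=\sum_{k>j}e_k,\qquad E_*=\max_{0\le j\le K}E_j\ge0 .$$
By Lemma 1, $4^{K-j}\det\Gamma_j=\exp(-E_j)\det\Gamma_K$. The best choice of $j$ therefore yields
$$-2\log P_{\max}\le\log\det\Gamma_K-E_* .\tag{1}$$

*Comparing the two effects.* We use the concavity of $\log\det$, then Lemma 2, and then summation by parts:
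$$\begin{aligned}
\log\det\Gamma_K-\log\det M&\le\operatorname{tr}\bigl[M^{-1}(\Gamma_K-M)\bigr]=\sum_k\ell_k\bigl(\theta(w_k)-\gamma\bigr)\\
&\le\kappa\sum_k\ell_ke_k=\kappa\sum_{j=1}^K(\ell_j-\ell_{j-1})E_{j-1}\\
&\le\kappa\ell_KE_*\le E_* .
\end{aligned}$$
Together with (1), this proves the theorem. ∎

**Corollary.** *If the columns of $A\in\mathbb Z^{N\times K}$ have distinct subset sums, then*
$$\det(I+3.0825\,AA^T)\ge4^K .$$
*Equivalently, whenever this inequality fails, $Az=0$ has a nonzero solution in $\{0,\pm1\}^K$. The constant cannot be replaced by any number below 3.*

*Proof.* Apply Theorem 1 to $V=tA/2$ with $t>1$. A translate of $\mathcal C$ contains $V\varepsilon$ for at most one $\varepsilon$, so $P_{\max}=2^{-K}$. Let $t\to1$. For the last claim, $A=(1,2,\dots,2^{K-1})$ satisfies $1+3AA^T=4^K$. ∎

### 3.4 SIGNED SUMS OF BOUNDED VECTORS

For bounded columns we can avoid smoothing. We bias each sign against the current sum, an idea familiar from the self-balancing walk of Alweiss, Liu and Sawhney [14], and keep track of the relative entropy that this costs.

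**Lemma 3.** *Suppose that $\beta\ge1$ and that the columns $v_k$ of $H$ have norm at most 1. Let $s=\beta^{2/3}$, and let $f$ be the density of $\mathcal N(0,\,s(I+HH^T/\beta))$. Then, with an absolute implied constant,*
$$2^{-K}\sum_{x\in\{\pm1\}^K}f(Hx)\ge(2\pi\beta)^{-N/2}e^{-O(N\beta^{-1/3})}.$$

*Proof.* Put $M_K=s(I+HH^T/\beta)$ and $M_{k-1}=M_k+v_kv_k^T$. Write $|y|_*^2=y^TM_K^{-1}y$ and $\alpha=1+1/s$, and set
$$\Lambda=\log\frac{\det M_0}{\det M_K}\le\frac{N\beta}{s},\qquad \tau=\operatorname{tr}(M_0^{-1}HH^T)=\operatorname{tr}(I-M_0^{-1}M_K)\le N .$$
With $a_k=v_k^TM_k^{-1}v_k\le1/s$, the Sherman–Morrison formula gives
$$M_k^{-1}v_kv_k^TM_k^{-1}=(1+a_k)(M_k^{-1}-M_{k-1}^{-1}),\qquad v_k^TM_{k-1}^{-1}v_k=\frac{a_k}{1+a_k}.\tag{2}$$

We generate a random sign vector $X$ sequentially. Start with $Z_0=0$, and at step $k$ let $m_k=-v_k^TZ_{k-1}$.

* If $|m_k|\le1$, let $X_k=\xi_k$ be a sign with conditional mean $m_k$.
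* Otherwise let $\xi_k=m_k$ and $X_k=\operatorname{sign}m_k$.

Then put $Z_k=Z_{k-1}+(\xi_k-m_k)M_k^{-1}v_k$. This gives $M_kZ_k=M_{k-1}Z_{k-1}+\xi_kv_k$, and hence $M_KZ_K=H\xi$.

Given the past, $\xi_k-m_k$ has mean zero and lies in an interval of length 2. By Hoeffding's lemma and (2), for every fixed $u$ the variable $u^TZ_k$ is sub-Gaussian with variance proxy at most $\alpha u^T(M_k^{-1}-M_0^{-1})u$. Since $\sum_k a_k/(1+a_k)\le\sum_k\log(1+a_k)=\Lambda$, we obtain
$$\sum_k\mathsf Em_k^2\le\alpha(\Lambda-\tau),\qquad \mathsf E|H\xi|_*^2=\mathsf E\,Z_K^TM_KZ_K\le\alpha\tau .$$

The variance proxy of $m_k$ is at most $1/s$, so $\Pr(|m_k|>t)\le2e^{-st^2/2}$. Integration gives
$$\mathsf Em_k^4\le16/s^2,\qquad\mathsf E(X_k-\xi_k)^2\le4e^{-s/2}/s^2 .$$
Since $|Hu|_*^2\le(\beta/s)|u|^2$ and $s^3=\beta^2$, we have $\mathsf E|H(X-\xi)|_*^2\le4Ne^{-s/2}$. Therefore
$$\mathsf E|HX|_*^2\le\alpha\tau+O(Ne^{-s/4}).$$

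A sign with mean $m$ has relative entropy $\sum_{j\ge1}m^{2j}/(2j(2j-1))\le m^2/2+m^4/5$ with respect to a fair sign. For $|m|>1$ the right side exceeds $\log2$. By the chain rule, the relative entropy $D$ of $X$ with respect to the uniform law satisfies
$$D\le\tfrac12\alpha(\Lambda-\tau)+O(K/s^2).$$
The Gibbs variational inequality now gives
$$\log\Bigl(2^{-K}\sum_xe^{-|Hx|_*^2/2}\Bigr)\ge-D-\tfrac12\mathsf E|HX|_*^2\ge-\tfrac12\Lambda-O(N\beta^{-1/3}).$$
Hence $2^{-K}\sum_xf(Hx)\ge\det(2\pi M_0)^{-1/2}e^{-O(N\beta^{-1/3})}$. The bound $\det M_0\le(\operatorname{tr}M_0/N)^N\le(\beta+2s)^N$ completes the proof. ∎

## 4. RESULTS

### 4.1 VANISHING ERROR PROBABILITY

As a benchmark, we first locate the perfect detection threshold of [1] at high load. The proof uses standard entropy and first moment arguments.

**Proposition.** *Fix $c>0$, let $\beta$ be sufficiently large, and let the input be uniform.*

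*(a) If $c>2\pi e$, the bit error probability $P_b$ is bounded away from zero, for every detector and every $H$ satisfying the total power constraint.*

*(b) If $c<2\pi e$ and $H$ is Gaussian, then the output determines the input with probability tending to 1 as $N\to\infty$.*

*Proof.* (a) Fano's inequality and the Gaussian bound on the entropy of an integer variable give
$$\beta\bigl(\log2-h(P_b)\bigr)\le\tfrac12\log\Bigl(2\pi e\bigl[(\sqrt\beta/d+\tfrac12)^2+\tfrac1{12}\bigr]\Bigr).$$
Thus $\beta h(P_b)\ge\frac12\log(c/2\pi e)-o(1)$ as $\beta\to\infty$.

(b) Fix the input $x_0$. Choose $\eta\in(0,1/3)$ with $ce^{-(1-3\eta)^2}<2\pi(1-\eta^2)$. With probability tending to 1, the vector $y=Hx_0$ satisfies $|y|\ge(1-\eta)\sqrt K$.

Let $x$ be at Hamming distance $\delta K>0$ from $x_0$, and put $\rho=1-2\delta$. Write $Hx_0=Y+\Delta$ and $Hx=Y-\Delta$. The coordinates of $Y$ and $\Delta$ are independent Gaussians with variances $\beta(1-\delta)$ and $\beta\delta$. We bound the expected number of $x$ in the cell of $y$ in three ranges.

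*Range $|\rho|\le\eta$.* Given $y$ as above, $Hx\sim\mathcal N(\rho y,\beta(1-\rho^2)I)$. The cell of $y$ is at distance at least $(1-\eta)|y|-d\sqrt N\ge(1-3\eta)\sqrt K$ from $\rho y$. The contribution is at most
$$\Bigl(\frac{ce^{-(1-3\eta)^2}}{2\pi(1-\eta^2)}\Bigr)^{N/2}\to0 .$$

*Range $|\rho|>\eta$ and $\delta\ge\beta^{-2}$.* A collision requires $|\Delta_\mu|\le d/2$ for all $\mu$, which has probability at most $2^{-K}(c\beta^2/2\pi)^{N/2}$. There are at most $2^{K+1}e^{-\eta^2K/2}$ such $x$. For large $\beta$ the product tends to zero.

*Range $\delta<\beta^{-2}$.* By unimodality, $Y_\mu$ modulo $d$ has density at least $1/d-(2\pi\beta(1-\delta))^{-1/2}\ge1/(2d)$. With probability above $0.6$ we have $2|\Delta_\mu|\ge\sqrt{\beta\delta}\ge d\beta\sqrt\delta$. So each output independently separates $x$ from $x_0$ with probability at least $0.3\beta\sqrt\delta$. At distance $j=\delta K$ there are at most $e^{K\delta\log(e/\delta)}\le e^{0.1K\sqrt\delta}$ inputs. The contribution is at most $\sum_{j\ge1}e^{-0.2\sqrt{jK}}\to0$. ∎

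### 4.2 ZERO ERROR UNDER THE TOTAL POWER CONSTRAINT

Let $c_0(K,N)$ be the supremum of those $c$ for which some real matrix satisfying the total power constraint has $L=1$.

**Theorem 2.** *For all $K$ and $N$ with $\beta>3/2$,*
$$12-O(1/\beta)\ \le\ c_0(K,N)\ \le\ \frac{12.33}{(1-2\cdot4^{-\beta/3})^{3}},$$
*with an absolute implied constant. More generally, every matrix satisfying the total power constraint has*
$$L^{2/N}\ge\Bigl[(12.33/c)^{1/3}+2\cdot4^{-\beta/3}\Bigr]^{-3}.\tag{3}$$

*Proof.* Put $t=\gamma\beta/d^2=\gamma4^\beta/c$ and $m=\lceil t^{1/3}\rceil$. A closed axis-parallel cube of side $md$ meets at most $(m+1)^N$ cells. Theorem 1 for $V=H/(md)$ and the arithmetic–geometric mean inequality give
$$L\,2^{-K}(m+1)^N\ge\det\Bigl(I+\frac{\gamma HH^T}{m^2d^2}\Bigr)^{-1/2}\ge(1+t/m^2)^{-N/2}\ge(m+1)^{-N/2}.$$
Hence $4^\beta\le L^{2/N}(t^{1/3}+2)^3$, which is (3). Taking $L=1$ gives the upper bound on $c_0$.

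For the lower bound we may assume that $\beta$ is large. It suffices to construct $A\in\mathbb Z^{N\times K}$ with distinct subset sums and
$$\operatorname{tr}AA^T\le(1+O(1/\beta))\,N4^\beta/3 .\tag{4}$$
Indeed, for $H=(d/2)A$ the images of distinct inputs differ by a nonzero element of $d\mathbb Z^N$, and so lie in distinct cells.

For integer $\beta$, PAM does this: give each output its own $\beta$ inputs, with weights $1,2,\dots,2^{\beta-1}$.

For general $\beta$, split the outputs into blocks of sizes $r$ with $\lceil\beta\rceil\le r<2\lceil\beta\rceil$. If $N<\lceil\beta\rceil$, use a single block. A block of size $r$ receives $K_r=\lceil\beta r\rceil$ columns, so in either case $\beta\le K_r/r\le\beta+1/\beta$. Put
$$p=\lfloor\beta/2\rfloor,\qquad q=K_r-rp,\qquad\lambda=\lceil2^{q/r}\rceil .$$
Let $\mathbf e_i$ be the standard basis of $\mathbb Z^r$, with $\mathbf e_{r+1}=0$. Use two families of columns:

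* the base-$\lambda$ digit vectors of $1,2,\dots,2^{q-1}$;
* the vectors $2^j(\lambda\mathbf e_i-\mathbf e_{i+1})$, for $0\le j<p$ and $1\le i\le r$.

The map $y\mapsto\sum_iy_i\lambda^{i-1}\bmod\lambda^r$ annihilates the second family. Since $2^q\le\lambda^r$, it recovers which members of the first family occur in a subset sum. The rest of the subset is then determined, because the vectors $\lambda\mathbf e_i-\mathbf e_{i+1}$ are linearly independent.

The energy of the block is at most $r[q\lambda^2+(\lambda^2+1)4^p/3]$. Here $q=O(\beta^2)$, $\lambda\ge2^{\beta/2}$ and $\lambda^24^p=(1+O(2^{-\beta/2}))4^{K_r/r}$. Summing over the blocks and deleting surplus columns gives (4). ∎

For fixed $c$ with $12.33<c<2\pi e$ and large $\beta$, the two criteria therefore separate. A Gaussian matrix permits perfect detection in the sense of [1]. Yet by (3), every matrix satisfying the total power constraint sends exponentially many inputs into a single cell.

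### 4.3 AMBIGUITY UNDER THE PER-INPUT POWER CONSTRAINT

PAM uses very unequal input powers. When each input is limited to unit power, the lower and upper bounds on the ambiguity exponent agree as $\beta\to\infty$.

**Theorem 3.** *Fix $c>0$ and let $\beta$ be sufficiently large.*

*(a) For every $N$, each matrix satisfying the per-input power constraint has*
$$\frac1N\log L\ge\frac12\log^+\frac c{2\pi}-O(\beta^{-1/3}).$$

*(b) With probability tending to 1 as $N\to\infty$, a Gaussian matrix divided by $1+1/\beta$ satisfies the per-input power constraint and has*
$$\frac1N\log L\le\frac12\log^+\frac c{2\pi}+O(\beta^{-1/2}).$$

*Proof.* (a) For a unimodal density on the line, the sum of its suprema over the cells is at most $1/d$ plus twice its maximum. The density $f$ in Lemma 3 is an average of translates of the $\mathcal N(0,sI)$ density. Hence
$$\sum_xf(Hx)\le L\Bigl(\frac1d+\frac2{\sqrt{2\pi s}}\Bigr)^N\le L\,d^{-N}e^{N\beta^{-1/3}},$$
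since $d\le1$ for large $\beta$. Combine this with Lemma 3 and $L\ge1$.

(b) All columns of a Gaussian matrix have norm at most $1+1/\beta$ with probability tending to 1. Dividing by this number is equivalent to multiplying $c$ by $(1+1/\beta)^2$. The estimates below are uniform for bounded $c$, so it suffices to treat the unscaled matrix.

Let $r=\lceil\beta^2\rceil$. Then $L^r$ is at most the number of $r$-tuples of inputs that share a cell. Reveal the images of such a tuple one at a time. Let $E$ be the span of the earlier inputs, and put $\zeta(x)=\operatorname{dist}(x,E)^2/K$. Conditionally on the earlier images, $Hx$ is Gaussian with covariance $\beta\zeta(x)I$. It therefore falls in a prescribed cell with probability at most
$$\min\Bigl\{1,\ 2^{-K}\Bigl(\frac{c}{2\pi\zeta(x)}\Bigr)^{N/2}\Bigr\}.$$
We sum this over $x$ in three ranges.

*Range $\zeta\ge1-\beta^{-1/2}$.* The sum is at most $(c/2\pi)^{N/2}e^{O(N\beta^{-1/2})}$.

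*Range $\beta^{-2}\le\zeta<1-\beta^{-1/2}$.* The projection of $x$ on $E$ has squared norm greater than $N\sqrt\beta$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $E$. This shows that there are at most $2^K5^re^{-N\sqrt\beta/8}$ such $x$. For large $\beta$ the sum is at most $5^r$.

*Range $\zeta<\beta^{-2}$.* The ball of radius $\sqrt K$ in $E$ has a $(\sqrt K/\beta)$-net of size at most $(3\beta)^r$. Each such $x$ is within $2\sqrt K/\beta$ of a net point. Two inputs near the same net point have Hamming distance at most $4K/\beta^2$. The sum is thus at most $(3\beta)^re^{Kh(4/\beta^2)}$.

For large $N$, uniformly in $E$, the total is at most
$$\Xi=\max(1,c/2\pi)^{N/2}\,e^{O(N\beta^{-1/2})},$$
where we take $\Xi\ge1$. Consequently $\mathsf EL^r\le2^K\Xi^{r-1}$. By Markov's inequality, $L\le(N2^K)^{1/r}\,\Xi$ with probability at least $1-1/N$. Since $K/r\le N/\beta$, the claim follows. ∎

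Thus, with per-input power limits, exponential ambiguity becomes unavoidable at a squared step size smaller than the perfect detection threshold by a factor of $e$, or 4.34 dB.

## 5. CONCLUSION

We have examined how far perfect detection over a noiseless quantized channel can be strengthened to a guarantee for every binary input. At high load and under a total power constraint, vanishing error probability is possible up to $c=2\pi e$, while the zero-error limit lies between 12 and 12.33. Removing all errors therefore costs asymptotically between 1.41 and 1.54 dB. Under a per-input power constraint, the optimal ambiguity exponent in the high-load, large system limit is $\frac12\log^+(c/2\pi)$, and Gaussian matrices attain it.

Two questions remain open. We have not determined the zero-error constant exactly, and we conjecture that Theorem 1 holds with $\gamma=12$. Also, Theorem 3(b) concerns only the exponent of the ambiguity. It does not provide a zero-error matrix under the per-input constraint.
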